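# A short proof of consistency for piecewise autoregression of integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the theorem of Diop and Kengne (2019) on the consistency of the penalized Poisson quasi-likelihood estimator of multiple change-points. That theorem is false for some of the penalties it allows, including $\log n$. We correct the condition on the penalty, add no assumption on the model, and give a short proof based on compactness and one convexity inequality. For models that are Lipschitz in the parameter, with short memory and a moment of order $p$, the corrected condition is sharp: a penalty $\kappa_n$ is consistent for all of them if and only if $\kappa_n=o(n)$ and $\liminf \kappa_n/(n^{1/p}\log n)>0$.

*Keywords:* Multiple change-points, integer-valued time series, Poisson quasi-likelihood, minimal penalty, exponential inequality.

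## 1 Introduction

Let $Y_1,\dots,Y_n$ be observations with values in $\mathbb N_0=\{0,1,2,\dots\}$, made of $K^*$ consecutive regimes with endpoints $0=t_0^*<t_1^*<\dots<t^*_{K^*}=n$. For $t^*_{j-1}<t\le t_j^*$ we have $Y_t=Y_{t,j}$, where $\{Y_{t,j},\,t\in\mathbb Z\}$ is a stationary ergodic process such that

$$\mathbb E(Y_{t,j}\mid\mathcal F_{t-1,j})=f(Y_{t-1,j},Y_{t-2,j},\dots;\theta_j^*),\qquad \mathcal F_{t,j}=\sigma(Y_{s,j},\,s\le t).\tag{1.1}$$

The measurable function $f$ is known, $\theta_j^*$ lies in a compact set $\Theta\subset\mathbb R^d$, and the conditional distribution is unspecified.

Diop and Kengne (2019), hereafter DK, estimate $K^*$, the break fractions $\underline\tau^*$ and the parameters $\underline\theta^*$ by minimizing a Poisson quasi-likelihood contrast with a penalty $\kappa_n$ per segment. Their main result (Theorem 3.1 of the arXiv version of November 2019, the version discussed here) asserts that

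$$(\widehat K_n,\widehat{\underline\tau}_n,\widehat{\underline\theta}_n)\xrightarrow[n\to\infty]{\mathcal P}(K^*,\underline\tau^*,\underline\theta^*)\tag{1.2}$$

whenever

$$\kappa_n\to\infty,\qquad \kappa_n\le n,\qquad \sum_{i\ge1}\frac1{\kappa_i}\sum_{k\ge i}\alpha_k<\infty,\tag{1.3}$$

where the $\alpha_k$ are the Lipschitz coefficients of $f$. Three points are treated below.

(i) **The statement needs a correction.** It cannot be proved as printed, because it fails for a bounded i.i.d. sequence with $\kappa_n=\log n$ (Section 4.2). The main gap is in step (2.) ii-) of Section 6.2 of DK. The gain obtained by splitting a regime is said there to be $o(\kappa_n)$ by the proof of their Lemma 6.1, but that lemma only controls the effect of initial values. Their step i-) also uses $\kappa_n=o(n)$, which is not part of (1.3).

(ii) **The admissible penalties.** We prove (1.2) for the same estimator and for every model allowed by DK, under explicit conditions on $\kappa_n$ that can always be met. Counterexamples show that none of the conditions we add can be omitted.

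(iii) **A short proof.** DK follow Bardet *et al.* (2012). They first treat a known $K^*$, separating central from boundary locations, and then an unknown $K^*$. They rely on results of Ahmad and Francq (2016), Kounias and Weng (1969) and Lavielle and Ludeña (2000). Here, one compactness argument handles the locations, the parameters and the event $\widehat K_n<K^*$ together. The event $\widehat K_n>K^*$ is excluded by the following observation: for counts bounded by $b$, the Poisson quasi-likelihood ratio raised to the power $1/b$ is a supermartingale, whatever the conditional distribution. No derivative or mixing condition is used, and the only non-elementary tool is the ergodic theorem.

The ingredients are classical. The compactness argument and the use of suprema over small parameter sets come from Wald (1949). The convexity bound is that of Hoeffding (1963), in the conditional form used by Freedman (1973). Bounding the overfit by a maximum over intervals goes back to Yao (1988); see Lavielle (1999) and Kühn (2001) for penalized estimators with dependent data. The closest later work we know is Sheng and Wang (2023), who follow Davis and Yau (2013). They obtain consistency with a logarithmic penalty for finite-order integer-valued autoregressions, assuming more than four moments and segment lengths of order $n$. These restrictions are not imposed here.

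Section 2 gives the assumptions and notations, and Section 3 states the results. The counterexamples are in Section 4. The consistency proof is in Section 5 and does not depend on Section 4.

## 2 Notations and Poisson QMLE

The following assumptions are those of DK.

**Assumption A$_0(\Theta)$.** The map $\theta\mapsto f(y;\theta)$ is continuous for each $y\in\mathbb N_0^{\mathbb N}$. There are $\alpha_k\ge0$ with $\sum_k\alpha_k<1$ such that, for all $y,y'$,

$$\sup_{\theta\in\Theta}|f(y;\theta)-f(y';\theta)|\le\sum_{k\ge1}\alpha_k|y_k-y_k'|.$$

**Assumption (A0).** We have $f\ge\underline c$ for a constant $\underline c>0$. In each regime $j$, if $f(Y_{-1,j},Y_{-2,j},\dots;\theta)=f(Y_{-1,j},Y_{-2,j},\dots;\theta')$ a.s., then $\theta=\theta'$.

We also assume throughout that, for some $p>2$ (written $1+\epsilon$ in DK),

$$\mathbb E\,Y_{0,j}^p<\infty,\qquad j=1,\dots,K^*.\tag{2.1}$$

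DK further assume (A1), that each $\theta^*_j$ is interior to $\Theta$, and (A2), that the error $a_{t,j}$ made in the conditional mean by truncating the past satisfies $(1+Y_{t,j})a_{t,j}\to0$. Our proof needs neither, and our counterexamples satisfy both. The regimes may depend on one another in any way.

### 2.1 Notations

- $\|g\|_\Theta=\sup_{\theta\in\Theta}|g(\theta)|$, and $C$ is a constant that does not depend on $n$.
- A *configuration* $\vartheta=(K,\underline t,\underline\theta)$ consists of integers $0=t_0<t_1<\dots<t_K=n$ and of $\underline\theta\in\Theta^K$. Its segments are $T_k=\{t_{k-1}+1,\dots,t_k\}$.
- The true configuration is $\vartheta^*$, with segments $T_j^*$.
- $\rho_n=\sum_{i=1}^n\sum_{k\ge i}\alpha_k$. Since $\sum_k\alpha_k<\infty$, we have $\rho_n=o(n)$.

### 2.2 Poisson QMLE

The observed and stationary conditional means are

$$\widehat\lambda_t(\theta)=f(Y_{t-1},\dots,Y_1,0,\dots;\theta),\qquad \lambda_{t,j}(\theta)=f(Y_{t-1,j},Y_{t-2,j},\dots;\theta).$$

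The corresponding quasi-log-likelihood terms are

$$\widehat\ell_t=Y_t\log\widehat\lambda_t-\widehat\lambda_t,\qquad \ell_{t,j}=Y_{t,j}\log\lambda_{t,j}-\lambda_{t,j}.$$

Set

$$D_{t,j}(\theta)=\ell_{t,j}(\theta)-\ell_{t,j}(\theta_j^*),\qquad R_n=\sum_{j=1}^{K^*}\sum_{t\in T_j^*}\|\widehat\ell_t-\ell_{t,j}\|_\Theta,$$

and define the modulus of continuity

$$\omega(\delta)=\max_j\ \mathbb E\sup_{\|\theta-\theta'\|\le\delta}|\lambda_{0,j}(\theta)-\lambda_{0,j}(\theta')|.$$

**Proposition 2.1.** *Under A$_0(\Theta)$ and (A0):*

*(a) $\mathbb E\|D_{0,j}\|_\Theta<\infty$, and $\omega(\delta)\to0$ as $\delta\to0$;*

*(b) $h_j:=-\mathbb E D_{0,j}$ is continuous, non-negative, and zero only at $\theta_j^*$;*

*(c) $\mathbb ER_n\le C\rho_n$.*

## 3 Estimation procedure and main results

### 3.1 Penalized Poisson quasi-likelihood estimator

Fix an integer $K_{\max}$ and numbers $\kappa_n>0$. The estimator $\widehat\vartheta_n=(\widehat K_n,\widehat{\underline t}_n,\widehat{\underline\theta}_n)$ is any measurable minimizer, over configurations with $K\le K_{\max}$, of

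$$\widehat J_n(\vartheta)+\kappa_nK,\qquad\text{where }\ \widehat J_n(\vartheta)=-2\sum_{k=1}^K\sum_{t\in T_k}\widehat\ell_t(\theta_k).$$

We write $\widehat{\underline\tau}_n=\widehat{\underline t}_n/n$.

### 3.2 Asymptotic behavior

**Assumption B.** For $1\le j<K^*$, we have $\theta_j^*\ne\theta_{j+1}^*$ and $t_j^*=\lfloor n\tau_j^*\rfloor$, where $0<\tau_1^*<\dots<\tau^*_{K^*-1}<1$.

In place of (1.3), consider the following conditions.

- **(K1)** $\kappa_n=o(n)$.
- **(K2)** $\rho_n=o(\kappa_n)$.
- **(K3)** $\liminf_n\kappa_n/(n^{1/p}\log n)>0$.
- **(K4)** $n\,\omega(n^{-a})=o(\kappa_n)$ for some $a>0$.

Condition (K2) plays the role of the series condition in (1.3). For non-decreasing $(\kappa_n)$, it follows from (1.3) by Kronecker's lemma. The other three conditions are the additions.

**Theorem 3.1.** *Assume A$_0(\Theta)$, (A0), B, (K1) and $K_{\max}\ge K^*$.*

*(a) The convergence (1.2) holds if and only if $\mathbb P(\widehat K_n>K^*)\to0$.*

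*(b) Under (K2), (K3) and (K4), the convergence (1.2) holds.*

*(c) In (b), condition (K3) may be replaced by $\kappa_n/(\log n)^2\to\infty$ if each $Y_{0,j}$ has an exponential moment. It may be replaced by $\kappa_n/\log n\to\infty$ if each regime is bounded or conditionally Poisson.*

**Remark 3.2.**

1. Every model admits a penalty satisfying (K1)–(K4). Indeed, $s_n=\rho_n+n^{1/p}\log n+n\omega(1/n)$ is $o(n)$, so one can take $\kappa_n=\sqrt{ns_n}$.
2. If $\omega(\delta)=O(\delta^s)$ for some $s>0$, then (K4) holds for every $\kappa_n\to\infty$. This covers the case where $\Theta$ is convex and $\mathbb E\|\partial\lambda_{0,j}/\partial\theta\|_\Theta<\infty$. If moreover $\alpha_k=O(k^{-\gamma})$ with $\gamma>1$, then $\kappa_n=n^\beta$ is consistent for $\max(1/p,\,2-\gamma)<\beta<1$.
3. The proof only compares $\widehat\vartheta_n$ with $\vartheta^*$. It is therefore unchanged if a minimal segment length $u_n=o(n)$ is imposed.

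The next result shows why the added conditions are there.

**Proposition 3.3.** *Let $K_{\max}=3$. In each case below, (1.2) fails for some model satisfying A$_0(\Theta)$, (A0)–(A2), B, (2.1) and $K^*<K_{\max}$, with geometrically decreasing $\alpha_k$:*

*(a) $\limsup\kappa_n/n>0$;*

*(b) $\liminf\kappa_n/\log n<\infty$;*

*(c) $\liminf\kappa_n/(n^{1/p}\log n)=0$;*

*(d) $\kappa_n=n^{3/4}$, although this penalty satisfies (1.3) and (K1)–(K3).*

*The observations are bounded in (a), (b) and (d), and $\omega(\delta)=O(\delta)$ in (a), (b) and (c).*

Consider the models satisfying (2.1) with geometric $\alpha_k$ and $\omega(\delta)=O(\delta)$. By Theorem 3.1 and Proposition 3.3, a penalty is consistent for all of them if and only if (K1) and (K3) hold. It is consistent for all the bounded ones if and only if (K1) holds and $\kappa_n/\log n\to\infty$.

These statements concern classes of models, and a particular model may tolerate a smaller penalty. In particular, we do not settle the case $\kappa_n=\log n$ for conditionally Poisson data, nor do we claim that the form of (K4) is optimal.

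## 4 Some counterexamples

This section proves Proposition 3.3. In every example, the conditional distribution is determined by the conditional mean, as in DK. Condition (A2) holds because either $f$ involves at most one lag or the data are bounded.

If $\widehat K_n=1$, then for every interval $I\subset\{1,\dots,n\}$ and every $\theta\in\Theta$,

$$\sum_{t\in I}\big(\widehat\ell_t(\theta)-\widehat\ell_t(\widehat\theta_n)\big)\le\kappa_n.\tag{4.1}$$

Otherwise, giving $I$ the parameter $\theta$ would lower $\widehat J_n$ by more than $2\kappa_n$ while adding at most two segments.

### 4.1 Linear penalties

Choose $0<\varepsilon<1/2$ with $\kappa_n>2\varepsilon n$ infinitely often. Take two i.i.d. Bernoulli regimes with distinct interior parameters, and $f(y;\theta)=\theta$ on $\Theta=[1/2,1/2+\varepsilon]$. Each $\widehat\ell_t$ is 1-Lipschitz, so two values of $\widehat J_n$ differ by at most $2\varepsilon n$. Hence $\widehat K_n=1\ne K^*$ for infinitely many $n$.

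### 4.2 Logarithmic penalties

Suppose that $\kappa_n\le A\log n$ along a subsequence, with $A\ge1$, and fix an integer $q>16A$. Let the $Y_t$ be i.i.d., equal to $q$ with probability $1/q$ and to $0$ otherwise. Take $f(y;\theta)=\theta$ on $\Theta=[1/2,2]$, so that $K^*=1$, $\theta^*=1$ and $\alpha_k=0$.

A block of length $u=\lfloor(q/4)\log n\rfloor$ contains only zeros with probability $(1-1/q)^u\ge e^{-2u/q}\ge n^{-1/2}$. There are $\lfloor n/u\rfloor$ independent blocks, so such a block $I$ exists with probability tending to one.

If $\widehat\theta_n\ge3/4$, the left side of (4.1) at $\theta=1/2$ is at least $u/4$, which exceeds $A\log n$ for large $n$. Thus $\mathbb P(\widehat K_n=1,\ \widehat\theta_n\ge3/4)\to0$ along the subsequence, and (1.2) fails.

### 4.3 Penalties below $n^{1/p}\log n$

Choose $n_i\ge16^i$ with $\kappa_{n_i}\le4^{-i}n_i^{1/p}\log n_i$. Let them grow so fast that the integers $L_i=\lfloor(4^{-i}n_i)^{1/(2p)}\rfloor$ satisfy $L_1\ge4$ and $L_{i+1}>L_i^2$. Put

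$$\nu(L_i)=\frac{iL_i^2}{n_i},\qquad \nu(1)=1-\sum_iL_i\nu(L_i),\qquad\nu(0)=\sum_i(L_i-1)\nu(L_i).$$

Since $\sum_iL_i\nu(L_i)\le\sum_i i4^{-i}<1$, this is a probability distribution with mean one.

Consider the following Markov chain. From $L_i$, it moves to $L_i^2$ with probability $(1+1/L_i)/L_i^2$ and to $0$ otherwise. From any other state, its next value has law $\nu$. Every state leads to $0$ with probability at least some $c>0$, so the chain has a stationary ergodic version. Its marginal $\pi$ satisfies $\pi(L_i)\le iL_i^2/n_i$ and $\pi(L_i^2)\le2i/n_i$. Therefore $\mathbb EY_0^p\le1+3\sum_ii4^{-i}<\infty$.

Let $g(L_i)=1/L_i$, with $g=0$ elsewhere, and set

$$f(y;\theta)=\theta+g(y_1)+\tfrac12(\theta-2)_+^3\,y_1,\qquad\Theta=[1/2,3].$$

Then (1.1) holds with $K^*=1$ and $\theta^*=1$. We can take $\alpha_1=3/4$ and $\alpha_k=0$ for $k>1$. Identifiability holds because $f=\theta$ when $y_1=0$.

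Let $n=n_i$. Given the past, each of $\lfloor n/3\rfloor$ disjoint triples of consecutive observations equals $(0,L_i,L_i^2)$ with probability at least $ci/n$. So this pattern occurs with probability tending to one. At its last instant $t$, for every $\theta'\le2$,

$$\widehat\ell_t(3)-\widehat\ell_t(\theta')\ge L_i^2\log(L_i/6)-2L_i.$$

Now $L_i^2\ge2^{-i-2}n^{1/p}$ and $L_i\ge n^{1/(4p)}/2$, so the right side exceeds $\kappa_n$ for large $i$. By (4.1), $\mathbb P(\widehat K_n=1,\ \widehat\theta_n\le2)\to0$ along $(n_i)$, and (1.2) fails.

### 4.4 An irregular parametrization

Let the $Y_t$ be i.i.d. uniform on $\{0,2\}$, with $\Theta=[1/2,2]$, $K^*=1$ and $\theta^*=1$. For $i\ge2$, put

$$n_i=2^{10^i},\qquad k_i=3\cdot10^i,\qquad\varepsilon_i=n_i^{-1/10}.$$

For each $A\subset\{0,2\}^{k_i}$ with $|A|\le n_i/5$, choose a continuous $\phi_{i,A}:\Theta\to[0,1]$ with maximum 1 and support in $(1,1+1/n_i)$. Take all these supports disjoint, and define

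$$f(y;\theta)=\theta+\sum_{i,A}\varepsilon_i\,\phi_{i,A}(\theta)\,\mathbf 1\{(y_1,\dots,y_{k_i})\in A\}.$$

The series converges uniformly. Assumption A$_0(\Theta)$ holds with $\alpha_k=\sum_{i:k_i\ge k}\varepsilon_i=O(2^{-k/30})$, since $\sum_ik_i\varepsilon_i<1$. Identifiability holds because $\lambda_0(\theta)=\theta$ with probability greater than $1/2$.

Let $n=n_i$. By Proposition 2.1(c), we may compare configurations through sums of $D_t$, up to an error $O_P(1)$. Two of the words $W_t=(Y_{t-1},\dots,Y_{t-k_i})$, $1\le t\le n$, coincide with probability $2^{-k_i}=n^{-3}$. So, with probability tending to one, they are all distinct. We work on this event.

*One segment.* We have $D_t(\theta)\le(Y_t-1)(\lambda_t(\theta)-1)$. Sum this over $t\le n$. The term $\theta-1$ contributes $O_P(\sqrt n)$, uniformly in $\theta$. At most one $\phi_{l,A}(\theta)$ is non-zero, and its contribution is bounded as follows.

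- If $l=i$, it is at most $\varepsilon_in/5=n^{9/10}/5$.
- If $l>i$, it is at most $n\varepsilon_{i+1}=1$.
- If $l<i$, it is at most $\sum_w\big|\sum_t(Y_t-1)\mathbf 1\{(Y_{t-1},\dots,Y_{t-k_{i-1}})=w\}\big|$, where $w$ ranges over $\{0,2\}^{k_{i-1}}$. By orthogonality, this has mean at most $2^{k_{i-1}}\sqrt n=n^{4/5}$.

Thus $\sup_\theta\sum_{t\le n}D_t(\theta)\le n^{9/10}/5+O_P(n^{4/5})$.

*Two segments.* With probability tending to one, each half of the sample contains $\lfloor n/5\rfloor$ instants with $Y_t=2$. For each half, let $A$ be the set of words at these instants, and choose $\theta$ with $\phi_{i,A}(\theta)=1$. The sum of $D_t(\theta)$ over that half is

$$\lfloor n/5\rfloor\big(2\log(1+\varepsilon_i)-\varepsilon_i\big)+O(1)\sim n^{9/10}/5.$$

Two segments therefore improve on one by at least $(1/5-o_P(1))n^{9/10}$, which is much larger than $n^{3/4}$. Hence $\mathbb P(\widehat K_n=1)\to0$ along $(n_i)$. Both segments have length $n/2$, so a minimal segment length would not restore the statement of DK. $\blacksquare$

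## 5 Proofs of the main results

### 5.1 Proof of Proposition 2.1

The function $x\mapsto y\log x-x$ is $(1+y/\underline c)$-Lipschitz on $[\underline c,\infty)$.

(a) The variable $\|\lambda_{0,j}\|_\Theta\le\|f(0;\cdot)\|_\Theta+\sum_k\alpha_kY_{-k,j}$ is square integrable. Hence $\|D_{0,j}\|_\Theta\le(1+Y_{0,j}/\underline c)\|\lambda_{0,j}\|_\Theta$ is integrable. Dominated convergence gives $\omega(\delta)\to0$.

(b) Continuity also follows by dominated convergence. With $x=\lambda_{0,j}(\theta)/\lambda_{0,j}(\theta_j^*)$, equation (1.1) gives

$$h_j(\theta)=\mathbb E\big[\lambda_{0,j}(\theta_j^*)\,(x-1-\log x)\big]\ge0.$$

Equality forces $x=1$ a.s., and then $\theta=\theta_j^*$ by (A0).

(c) For $t=t^*_{j-1}+i\in T_j^*$, the arguments of $f$ in $\widehat\lambda_t$ and $\lambda_{t,j}$ share their first $i-1$ coordinates. So $\|\widehat\lambda_t-\lambda_{t,j}\|_\Theta$ has $L^2$ norm at most $C\sum_{k\ge i}\alpha_k$. By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat\ell_t-\ell_{t,j}\|_\Theta\le C\sum_{k\ge i}\alpha_k$. Sum over $i$ and $j$. $\blacksquare$

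### 5.2 Proof of Theorem 3.1

Define the gain of a configuration by

$$G_n(\vartheta)=\sum_{j=1}^{K^*}\sum_{k=1}^K\ \sum_{t\in T_k\cap T_j^*}D_{t,j}(\theta_k).$$

It differs from $\frac12\big(\widehat J_n(\vartheta^*)-\widehat J_n(\vartheta)\big)$ by at most $2R_n$. Comparing the penalized contrasts of $\widehat\vartheta_n$ and $\vartheta^*$ gives

$$G_n(\widehat\vartheta_n)+2R_n\ \ge\ \frac{\kappa_n}2\,(\widehat K_n-K^*).\tag{5.1}$$

**(a)** Necessity is clear. For sufficiency we use the uniform ergodic theorem (Ranga Rao (1962)): if $(g_t)$ is a stationary ergodic sequence of random continuous functions on the compact set $\Theta$, and $\mathbb E\|g_0\|_\Theta<\infty$, then $\|\sum_{t=1}^m(g_t-\mathbb Eg_0)\|_\Theta=o(m)$ a.s. Applied to $D_{t,j}$, it yields

$$\max_{m\le n}\Big\|\sum_{t=1}^m(D_{t,j}+h_j)\Big\|_\Theta=o(n)\quad\text{a.s.}$$

A sum over the interval $T_k\cap T_j^*$ is a difference of two such partial sums. Therefore, almost surely and uniformly over configurations with $K\le K_{\max}$,

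$$\frac1nG_n(\vartheta)=-H(K,\underline t/n,\underline\theta)+o(1),$$

where, with $\tau_0=\tau_0^*=0$ and $\tau_K=\tau^*_{K^*}=1$,

$$H(K,\underline\tau,\underline\theta)=\sum_{j,k}\operatorname{length}\big([\tau_{k-1},\tau_k]\cap[\tau^*_{j-1},\tau^*_j]\big)\,h_j(\theta_k)\ \ge0.$$

Since $\kappa_n=o(n)$ and $R_n=o_P(n)$, inequality (5.1) gives

$$H(\widehat K_n,\widehat{\underline\tau}_n,\widehat{\underline\theta}_n)\xrightarrow{\ \mathcal P\ }0.\tag{5.2}$$

Now allow empty segments. The function $H$ is continuous on the compact space

$$\mathcal X=\bigcup_{K\le K^*}\{K\}\times\{0\le\tau_1\le\dots\le\tau_{K-1}\le1\}\times\Theta^K.$$

At a zero of $H$, the step function equal to $\theta_k$ on $(\tau_{k-1},\tau_k]$ agrees almost everywhere with the true one, by Proposition 2.1(b). The true one jumps at each of the $K^*-1$ points $\tau_j^*$, so each of these points is among the $\tau_k$. As $K\le K^*$, the only zero of $H$ in $\mathcal X$ is $(K^*,\underline\tau^*,\underline\theta^*)$.

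By compactness, $H$ is bounded away from zero on $\mathcal X$ outside any open neighborhood of this point. If $\mathbb P(\widehat K_n>K^*)\to0$, the estimator lies in $\mathcal X$ with probability tending to one, and (5.2) implies (1.2).

**(b)** With $I$ ranging over the intervals of $\{1,\dots,n\}$, let

$$\Gamma_{n,j}=\max_I\ \sup_{\theta\in\Theta}\ \sum_{t\in I}D_{t,j}(\theta)\ \ge0.$$

On the event $\widehat K_n>K^*$, inequality (5.1) implies

$$\frac{\kappa_n}2\le K_{\max}\sum_j\Gamma_{n,j}+2R_n.$$

By (K2) and Proposition 2.1(c), $R_n=o_P(\kappa_n)$. In view of (a), it remains to show that $\Gamma_{n,j}=o_P(\kappa_n)$.

Put $m_j(b)=\mathbb E[Y_{0,j}\mathbf 1\{Y_{0,j}>b\}]$. For $0<\delta\le1$, let $N(\delta)\le C\delta^{-d}$ be the least number of subsets of diameter at most $\delta$ that cover $\Theta$. The following lemma is proved at the end of the section.

**Lemma 5.1.** *For all $b,z>0$ and $0<\delta\le1$,*

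$$\mathbb P\Big(\Gamma_{n,j}>b\log\big(n^3N(\delta)\big)+z\Big)\le\frac1n+\frac{n\,m_j(b)}b+\frac{n\,m_j(b)+n\,\omega(\delta)}z.$$

Fix $\eta>0$, and take $b=\eta\kappa_n/\log n$, $z=\eta\kappa_n$ and $\delta=n^{-a}$. By (K3), $n/b^p$ is bounded and $b\to\infty$. Hence

$$\frac{n\,m_j(b)}b\le\frac n{b^p}\,\mathbb E\big[Y_{0,j}^p\mathbf 1\{Y_{0,j}>b\}\big]\longrightarrow0.\tag{5.3}$$

Since $z\ge b$ for $n\ge3$, (5.3) and (K4) show that the bound of the lemma tends to zero. The threshold in the lemma is at most $(5+ad)\eta\kappa_n$ for large $n$. As $\eta$ is arbitrary, $\Gamma_{n,j}=o_P(\kappa_n)$.

**(c)** Condition (K3) served only to obtain $n\,m_j(b)/b\to0$. With an exponential moment, $m_j(b)$ decreases exponentially, so $b/\log n\to\infty$ is enough. For a bounded regime, $m_j(b)=0$ for large $b$, so $b\to\infty$ is enough. The same applies to a conditionally Poisson regime, because for $b\ge1$ the lemma then holds with $m_j(b)$ replaced by $0$, as shown below. $\blacksquare$

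**Proof of Lemma 5.1.** Drop the index $j$, and write $\lambda_t^*=\lambda_t(\theta^*)$ and

$$Z_t=Y_t\mathbf 1\{Y_t\le b\},\qquad r_t=\mathbb E(Y_t-Z_t\mid\mathcal F_{t-1}),\qquad w_t=\sup_{\|\theta-\theta'\|\le\delta}|\lambda_t(\theta)-\lambda_t(\theta')|.$$

Cover $\Theta$ by $N=N(\delta)$ subsets $B$ of diameter at most $\delta$. For each $B$, set

$$x_t=\sup_{\theta\in B}\frac{\lambda_t(\theta)}{\lambda_t^*},\qquad X_t^B=Z_t\log x_t-(x_t-1)\lambda_t^*-r_t.$$

For $\theta\in B$ we have $x_t\lambda_t^*-w_t\le\lambda_t(\theta)\le x_t\lambda_t^*$. Hence

$$D_t(\theta)\le X_t^B+r_t+w_t\qquad\text{whenever }Y_t\le b.\tag{5.4}$$

By convexity in $s$, we have $x^s\le1+s(x-1)$ for $x>0$ and $0\le s\le1$. The variable $x_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E(Z_t\mid\mathcal F_{t-1})=\lambda_t^*-r_t$, and $r_t\ge0$. Therefore

$$\mathbb E\big(x_t^{Z_t/b}\mid\mathcal F_{t-1}\big)\le1+\frac{(x_t-1)(\lambda_t^*-r_t)}b\le\exp\Big(\frac{(x_t-1)\lambda_t^*+r_t}b\Big).\tag{5.5}$$

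This says that $\mathbb E(e^{X_t^B/b}\mid\mathcal F_{t-1})\le1$. By successive conditioning, $\mathbb E\exp(\sum_{t\in I}X_t^B/b)\le1$ for every interval $I$.

There are at most $n^2N$ pairs $(I,B)$. Markov's inequality and the union bound give

$$\mathbb P\Big(\max_{I,B}\sum_{t\in I}X_t^B>b\log(n^3N)\Big)\le\frac1n,$$

$$\mathbb P\Big(\max_{t\le n}Y_t>b\Big)\le\frac{n\,m(b)}b,\qquad \mathbb P\Big(\sum_{t=1}^n(r_t+w_t)>z\Big)\le\frac{n\,m(b)+n\,\omega(\delta)}z.$$

Outside these three events, (5.4) gives $\Gamma_n\le b\log(n^3N)+z$. This proves the lemma.

If the regime is conditionally Poisson and $b\ge1$, no truncation is needed. Take $Z_t=Y_t$ and $r_t=0$, so that the inequality in (5.4) always holds, and replace (5.5) by

$$\mathbb E\big(x_t^{Y_t/b}\mid\mathcal F_{t-1}\big)=\exp\big(\lambda_t^*(x_t^{1/b}-1)\big)\le\exp\big(\lambda_t^*(x_t-1)/b\big).$$

The terms involving $m(b)$ then disappear. $\blacksquare$
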